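# Generative Social Choice with Queries of Optimal Size

Claude

*Autonomous unpublished manuscript*

## Abstract

In *generative social choice*, a democratic process summarizes the opinions of a population in a slate of $k$ statements, which it obtains by querying a language model. Since the model can read only so many opinions at once, a basic question is how many participants a single generative query must include. Fish et al. showed that, for preferences of VC dimension $d$, queries of size $O(k^4(d+\log(k/\delta)))$ yield balanced justified representation with probability $1-\delta$. We determine the optimal query size up to constant factors and find that it has two regimes. With polynomially many queries, it is $\Theta(dk^3\log k)$, and even $k^{d/50}$ queries do not lower it. With $k^{O(d)}$ queries, it drops to $\Theta(dk\log k)$, and no number of queries lowers it further. In particular, for every fixed $d$, a polynomial-time process needs only queries of size $O(k\log k)$.

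## 1 Introduction

When many people are asked an open-ended question, their answers must be condensed before anyone can act on them. A fair summary should give each viewpoint room in proportion to its support. The theory of committee elections makes this goal precise [Aziz et al., 2017], but it presupposes a list of candidates, and the best summary may consist of statements that nobody has yet written.

Fish et al. [2024] address this difficulty by giving the voting rule access to a language model, idealized as an oracle. A *discriminative* query reports how much one participant likes one statement. A *generative* query reads the opinions of a group and writes the best statement for it. With these queries, a greedy process satisfies *balanced justified representation* (BJR) with respect to all possible statements.

### 1.1 How Query Size Limits Generative Social Choice

The group in a generative query has to fit into the model's context window. For arbitrary preferences, Fish et al. show that its size must grow with the number $n$ of participants. Their main positive theorem removes this dependence for structured preferences: if the statement space has VC dimension $d$, a polynomial-time process satisfies BJR with probability at least $1-\delta$ using generative queries of size

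$$O\big(k^4\,(d+\log(k/\delta))\big).$$

To our knowledge, this is the best previous bound that is independent of $n$. It grows quickly with the slate size $k$, and we ask how much of this growth is necessary.

### 1.2 Our Results: Two Regimes of Query Size

The answer depends on how many generative queries the process may ask. For a constant error probability, our results are as follows.

| Number of generative queries | Sufficient size | Necessary size |
|---|---|---|
| from $O(k\log k)$ up to $k^{d/50}$ | $O(dk^3\log k)$ (Theorem 3) | $\Omega(dk^3\log k)$ (Theorem 4) |
| $k^{Cd}$ or more, for an absolute constant $C$ | $O(dk\log k)$ (Theorem 5) | $\Omega(dk\log k)$ (Theorem 6) |

The upper bounds hold for all $n$, $k\ge2$ and $d\ge 1$, and their query sizes do not depend on $\delta$. The lower bounds hold once $k$ and $d$ exceed absolute constants. They allow randomization and any number of discriminative queries.

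The first row gives the optimal form of the theorem of Fish et al. for processes whose running time is a polynomial independent of $d$ (Section 3.2). The second row saves a factor of $k^3/\log k$ over their bound and still takes polynomial time for each fixed $d$ (Section 3.3). In their example of three-dimensional Euclidean preferences, it reduces the query size from $O(k^4\log k)$ to $O(k\log k)$.

We also show that the cubic barrier is specific to cardinal utilities. For approval utilities, queries of size $O(dk^2\log k)$ suffice in polynomial time independent of $d$ (Section 3.4).

### 1.3 Related Work

We work in the model of Fish et al. [2024] and build on two of their ideas. One is a greedy process, descended from that of Aziz et al. [2017], which removes slightly fewer than $n/k$ agents per round. The other is *overshadowing*, in which a lower-bound instance conceals good statements behind statements that look at least as good on small groups. Boehmer et al. [2025] extend the model to length budgets and inexact queries, and also exploit a reduced quota. Their process passes all remaining agents to each generative query. Chooi et al. [2026] bound the number of queries needed to select a single statement, under a different axiom and query model.

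The closest work on sampling is by Kehne [2026]. For approval elections with $m$ candidates, he shows that $\tilde O(k^4\log(m/\delta))$ random ballots suffice for a strengthening of justified representation, and that $\Omega(k^3)$ can be necessary. His lower bound does not apply here, because our processes can evaluate any generated statement on the whole population. He also proves a lower bound for maximum coverage by hiding slightly better candidates among many worse ones, and observes that those instances are easy for justified representation. Theorem 4 gets past this obstacle with a hierarchy of utility levels. Our process for approval utilities uses local search, as do Aziz et al. [2018], Halpern et al. [2023] and Kehne. Kraiczy et al. [2026] transfer approximate proportionality from a sample to a population.

Finally, we draw on learning theory. The statistical fact behind Theorem 3 is the well-known relative-error form of uniform convergence [Li et al., 2001], which we prove for our sampling scheme by classical symmetrization [Vapnik and Chervonenkis, 1971]. Theorem 5 uses $\varepsilon$-nets [Haussler and Welzl, 1987; Blumer et al., 1989] and the packing bound of Haussler [1995], and its successive refinement resembles localization in active learning [Balcan et al., 2007]. The random set system in Theorem 6 follows Komlós et al. [1992]. For other learning problems, Okoroafor [2026] conceals planted hypotheses from an optimization oracle, and Montasser [2026] finds a sharp transition in the number of oracle calls.

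## 2 Model

An *instance* has a set $N$ of $n$ agents, a universe $\mathcal U$ of statements, utility functions $u_i:\mathcal U\to\mathbb R$, and a slate size $k\ge2$. We speak of *approval utilities* if all values are 0 or 1. A *slate* is a list $(\alpha_1,\dots,\alpha_k)$ of statements, with repetitions allowed.

### 2.1 Queries

A *democratic process* is a possibly randomized algorithm that outputs a slate. It has two kinds of queries.

- **Discriminative queries.** $\mathrm{Disc}(i,\alpha)$ returns $u_i(\alpha)$.
- **Generative queries.** For $S\subseteq N$ and $1\le r\le|S|$, $\mathrm{Gen}(S,r)$ returns a statement that maximizes the $r$th highest utility in $S$, with ties broken arbitrarily. The *size* of the query is $|S|$.

Like Fish et al., we assume that these maxima exist. As in their lower bounds, a process can only use statements that some generative query has returned.

### 2.2 Representation Axiom

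A matching $\omega:N\to\{1,\dots,k\}$ is *balanced* if every position receives $\lfloor n/k\rfloor$ or $\lceil n/k\rceil$ agents.

**Definition** [Fish et al., 2024]. A slate satisfies *balanced justified representation* if, for some balanced $\omega$, there are no $S\subseteq N$, $\alpha\in\mathcal U$ and $\vartheta\in\mathbb R$ with $|S|\ge n/k$ and
$$u_i(\alpha)\ge\vartheta>u_i(\alpha_{\omega(i)})\quad\text{for all }i\in S.$$

### 2.3 Structured Preferences

The *supports* of an instance are the sets $\mathrm{supp}(\alpha,\vartheta)=\{i\in N:u_i(\alpha)\ge\vartheta\}$. The *trace* of a set $A$ on a set $Y$ is $A\cap Y$, and $Y$ is *shattered* if each of its subsets is the trace of a support. The *VC dimension* of the instance is the largest size of a shattered set.

This number is at most the VC dimension, as defined by Fish et al., of any statement space containing the instance, with equality for the space $(\mathcal U,\{u_i\}_{i\in N})$. Both our upper and our lower bounds therefore apply under their definition. A process is given $N$, $k$, an upper bound $d\ge1$ on the VC dimension, and an error probability $\delta\in(0,1/2]$.

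## 3 Guarantees with Size-Constrained Queries

This section presents the processes and the matching impossibilities. All proofs appear in Appendix A.

### 3.1 A Greedy Process with Slack

We first reduce BJR to finding one nearly optimal statement at a time. Set
$$R=\lceil n/k\rceil,\qquad \bar r=\Big\lfloor \frac{kR}{k+1}\Big\rfloor+1\le R.$$
Fix capacities $c_1,\dots,c_k\in\{\lfloor n/k\rfloor,\lceil n/k\rceil\}$ that sum to $n$. Let $\alpha_0$ be a default statement, obtained from one query of size one.

For $|S|\ge R$, let $\vartheta^*(S)$ be the largest $\vartheta$ such that some statement gives utility at least $\vartheta$ to $R$ agents of $S$. A statement is *adequate for $S$* if it gives utility at least $\vartheta^*(S)$ to at least $\bar r$ agents of $S$, that is, to more than $kR/(k+1)$ of them.

> **Process 1: Greedy selection from candidate lists.**
> Set $S\leftarrow N$. For $j=1,\dots,k$:
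> 1. If $|S|<R$, set $\alpha_j\leftarrow\alpha_0$. Otherwise, obtain a list of candidates from a subroutine, add $\alpha_0$ to it, and let $\alpha_j$ be the candidate whose $\bar r$th highest utility in $S$ is largest.
> 2. Let $T_j$ consist of the $\min(\bar r,c_j)$ agents of $S$ with the highest utility for $\alpha_j$, and set $S\leftarrow S\setminus T_j$.
>
> Return $(\alpha_1,\dots,\alpha_k)$.

**Lemma 1.** *If, in every round with $|S|\ge R$, some candidate is adequate for $S$, then the output of Process 1 satisfies BJR.*

### 3.2 Polynomially Many Queries

A random sample produces an adequate statement if it estimates supports of size about $n/k$ up to a *relative* error of order $1/k$. A constant success probability is enough, since Process 1 compares the candidates exactly.

> **Subroutine $\mathrm{Sample}(S,\varepsilon)$.**
> 1. Set $\mu=1800\,d\,\varepsilon^{-2}\ln k$. If $\mu\ge R$, return $\mathrm{Gen}(S,R)$.
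> 2. Put each agent of $S$ into $X$ independently with probability $\mu/R$.
> 3. If $(1-\varepsilon/3)\mu\le|X|\le10\mu|S|/R$, return $\mathrm{Gen}(X,\lceil(1-\varepsilon/3)\mu\rceil)$. Otherwise, return $\alpha_0$.

**Lemma 2.** *Let $|S|\ge R$ and $\frac1{2k}\le\varepsilon\le\frac12$. Then $\mathrm{Sample}(S,\varepsilon)$ makes at most one generative query, of size at most $10\mu|S|/R$. With probability at least $1/2$, its output gives utility at least $\vartheta^*(S)$ to more than $(1-\varepsilon)R$ agents of $S$.*

**Theorem 3.** *There is a process that satisfies BJR with probability at least $1-\delta$ using $O(k\log(k/\delta))$ generative queries of size $O(dk^3\log k)$. Its running time is polynomial in $n$, $k$ and $\log(1/\delta)$, independently of $d$.*

One might expect to do better by choosing the queried groups adaptively. This is impossible unless the number of queries is exponential in $d\log k$.

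**Theorem 4.** *There is an absolute constant $d_0$ such that the following holds for all $k\ge16$ and $d\ge d_0$. Every process that makes at most $k^{d/50}$ generative queries, each of size at most $10^{-4}dk^3\ln k$, violates BJR with probability at least $9/10$ on some instance with $n=dk^6$ agents and VC dimension at most $d$.*

For each constant $c$, these instances have $(nk)^c\le k^{d/50}$ once $d$ is large enough in terms of $c$. Thus no process with a polynomial running time independent of $d$ improves on Theorem 3 by more than a constant factor.

The instance has about $k/2$ levels of decreasing utility. Each level has one hidden statement and $k^{\Theta(d)}$ random decoys, whose supports are smaller by a factor $1-\Theta(1/k)$. On the queried groups, the luckiest decoy does at least as well as the hidden statement. The support sizes are calibrated so that each hidden statement still witnesses a violation after the earlier levels have received one decoy each. The process must therefore keep selecting decoys, and their small shortfalls add up to $n/k$ unrepresented agents.

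### 3.3 Exponentially Many Queries in the Dimension

With $k^{O(d)}$ queries, a process can afford to guess members of the best coalition $C$. If about $dk\log k$ random members were known, a statement acceptable to all of them would likely be adequate. Guessing that many members outright, however, takes $k^{\Omega(dk\log k)}$ attempts.

We guess in stages instead. Suppose that a known set $A$ differs from $C$ in at most $\lambda|C|$ agents. We draw about $(d/\lambda)\log(1/\lambda)$ agents from $A$, each of whom is very likely to lie in $C$, and only $O(d)$ agents from outside $A$. With probability $k^{-O(d)}$, all of them lie in $C$, and the resulting statement either is adequate or has a support much closer to $C$. The process cannot tell which attempts succeeded, so it pursues all of them. This is affordable because there are only $k^{O(d)}$ substantially different supports.

Let $\sigma(\varepsilon)=\lceil C_0(d/\varepsilon)\ln(1/\varepsilon)\rceil$, $t_0=\sigma(1/(128k))$ and $K=\lceil k^{C_1d}\ln(k^2/\delta)\rceil$, where $C_0$ and $C_1$ are absolute constants fixed in Appendix A.

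> **Subroutine $\mathrm{Explore}(S)$.**
> Set $\mathcal L\leftarrow\{\emptyset\}$. While $\mathcal L$ has an unprocessed member $A$, process it by running the following *probe* $K$ times.
> 1. Choose $s$ and $s'$ independently and uniformly from $\{0,\dots,t_0\}$.
> 2. Make $s$ independent uniform draws from $A$ and $s'$ from $S\setminus A$, skipping draws from an empty set. Let $T$ be the set of agents drawn. If $T=\emptyset$, end the probe.
> 3. Record $\alpha=\mathrm{Gen}(T,|T|)$ as a candidate.
> 4. For each $i\in S$ in turn, add $B=\mathrm{supp}(\alpha,u_i(\alpha))\cap S$ to $\mathcal L$ if $|B\triangle A'|>R/(8k)$ for all $A'\in\mathcal L$.
>
> Return all recorded candidates.

**Theorem 5.** *Process 1 with the subroutine $\mathrm{Explore}$ satisfies BJR with probability at least $1-\delta$ using $k^{O(d)}\log(1/\delta)$ generative queries of size $O(dk\log k)$. Its running time is $\mathrm{poly}(n)\cdot k^{O(d)}\log(1/\delta)$.*

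Additional queries cannot reduce this size.

**Theorem 6.** *There is an absolute constant $d_0$ such that, for all $k\ge16$ and $d\ge d_0$, there is an instance with $n=dk^6$ agents, utilities in $\{0,1,2,3\}$, and VC dimension at most $d$ on which every process with generative queries of size at most $(dk\ln k)/50$ violates BJR with probability one.*

### 3.4 Approval Utilities

The proof of Theorem 4 relies on a hierarchy of utility levels. With approval utilities, a process is instead free to replace its least useful statement by a better one. When many agents are unrepresented, a rough sample finds an improvement. When few are, a violating coalition makes up a large share of them and is easier to detect.

**Theorem 7.** *For approval utilities, there is a process that satisfies BJR with probability at least $1-\delta$ using generative queries of size $O(dk^2\log k)$. Its running time is polynomial in $n$, $k$ and $\log(1/\delta)$, independently of $d$.*

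## 4 Discussion

A longer context window and a larger number of queries can substitute for each other, but only within a narrow range. The optimal query size falls by a factor of order $k^2$ when the number of queries reaches $k^{\Theta(d)}$, and it is flat on either side.

Theorem 5 only ever asks for a statement that maximizes the minimum utility of the given group. Fish et al. report that their language model handled this task well and had more trouble identifying a cohesive subgroup. Our result shows that, for fixed $d$, the first ability is enough in polynomial time.

Several questions remain. We have not determined the optimal query size for approval utilities or, with polynomially many queries, for other fixed rating scales; Theorem 4 uses utilities in $\{0,\dots,k+1\}$. Our constants are not optimized, and our guarantees assume exact answers. It would be useful to combine small queries with the error model of Boehmer et al. [2025].

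## References

- H. Aziz, M. Brill, V. Conitzer, E. Elkind, R. Freeman, and T. Walsh. 2017. Justified representation in approval-based committee voting. *Social Choice and Welfare* 48(2).
- H. Aziz, E. Elkind, S. Huang, M. Lackner, L. Sánchez-Fernández, and P. Skowron. 2018. On the complexity of extended and proportional justified representation. *AAAI*.
- M.-F. Balcan, A. Broder, and T. Zhang. 2007. Margin based active learning. *COLT*.
- A. Blumer, A. Ehrenfeucht, D. Haussler, and M. Warmuth. 1989. Learnability and the Vapnik–Chervonenkis dimension. *Journal of the ACM* 36(4).
- N. Boehmer, S. Fish, and A. D. Procaccia. 2025. Generative social choice: The next generation. *ICML*. arXiv:2505.22939.
- J. Chooi, P. Gölz, A. D. Procaccia, B. Schiffer, and S. Zhang. 2026. Finding common ground in a sea of alternatives. arXiv:2603.16751.
- S. Fish, P. Gölz, D. C. Parkes, A. D. Procaccia, G. Rusak, I. Shapira, and M. Wüthrich. 2024. Generative social choice. *EC*. arXiv:2309.01291.
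- D. Halpern, G. Kehne, A. D. Procaccia, J. Tucker-Foltz, and M. Wüthrich. 2023. Representation with incomplete votes. *AAAI*.
- D. Haussler. 1995. Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik–Chervonenkis dimension. *Journal of Combinatorial Theory A* 69(2).
- D. Haussler and E. Welzl. 1987. $\varepsilon$-nets and simplex range queries. *Discrete & Computational Geometry* 2.
- G. Kehne. 2026. Proportionality from sampled approvals. arXiv:2606.10446.
- J. Komlós, J. Pach, and G. Woeginger. 1992. Almost tight bounds for $\varepsilon$-nets. *Discrete & Computational Geometry* 7.
- S. Kraiczy, S. Milli, R. E. Berker, A. Bose, B. Amos, J. Watson-Daniels, M. Nickel, E. Elkind, and A. D. Procaccia. 2026. Social choice foundations for simulation-augmented generation. arXiv:2609.38287.
- Y. Li, P. M. Long, and A. Srinivasan. 2001. Improved bounds on the sample complexity of learning. *Journal of Computer and System Sciences* 62(3).
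- O. Montasser. 2026. Bagging robustly learns VC classes with linear sample complexity. arXiv:2608.13514.
- P. Okoroafor. 2026. The sample complexity of multicalibration with an ERM oracle. arXiv:2610.14363.
- N. Sauer. 1972. On the density of families of sets. *Journal of Combinatorial Theory A* 13(1).
- V. Vapnik and A. Chervonenkis. 1971. On the uniform convergence of relative frequencies of events to their probabilities. *Theory of Probability and Its Applications* 16(2).

## Appendix A: Deferred Proofs

We use three known facts about a family $\mathcal A$ of subsets of a finite set $P$ whose VC dimension is at most $d$.

- **(F1)** [Sauer, 1972] For $m\ge d$, the family has at most $(em/d)^d$ traces on any set of at most $m$ points.
- **(F2)** [Haussler and Welzl, 1987; Blumer et al., 1989] There is an absolute constant $C_0\ge1$ such that, for $0<\varepsilon\le1/2$, a sample of $\sigma(\varepsilon)=\lceil C_0(d/\varepsilon)\ln(1/\varepsilon)\rceil$ independent uniform points of $P$ meets all members of $\mathcal A$ with more than $\varepsilon|P|$ points, with probability at least $1/2$.
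- **(F3)** [Haussler, 1995] For $0<\varepsilon\le1$, a subfamily whose members pairwise differ in more than $\varepsilon|P|$ points has at most $e(d+1)(2e/\varepsilon)^d$ members.

Neither restricting a family to a subset nor complementing its members increases the VC dimension.

### A.1 Proof of Lemma 1

Match the agents of $T_j$ to position $j$, and distribute the remaining agents so that position $j$ receives $c_j$ agents in total. This matching is balanced. The number of agents in no $T_j$ is
$$\sum_j\big(c_j-\min(\bar r,c_j)\big)\le k(R-\bar r)<\frac{kR}{k+1}<R.$$

Suppose that a coalition $S'$ of at least $n/k$, and hence at least $R$, agents has utility at least $\vartheta$ for some statement. Then $S'$ meets some $T_j$. Take the first such $j$, and let $S$ be the set of remaining agents at the start of round $j$. Since $S'\subseteq S$, we have $|S|\ge R$ and $\vartheta^*(S)\ge\vartheta$.

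Some candidate is adequate, so the $\bar r$th highest utility in $S$ for $\alpha_j$ is at least $\vartheta^*(S)$. All agents of $T_j$, including a member of $S'$, therefore have utility at least $\vartheta$ for $\alpha_j$. Hence $S'$ witnesses no violation. ∎

### A.2 Proofs of Lemma 2 and Theorem 3

*Proof of Lemma 2.* If $\mu\ge R$, the query is exact and has size $|S|\le\mu|S|/R$. Otherwise, the size bound holds by construction. Assume $\mu<R$ and put $\eta=\varepsilon/3$, so that $\eta^2\mu=200\,d\ln k>100$. Call a support $A$ *light* if $|A\cap S|\le(1-3\eta)R$.

**Step 1: Light supports look light in the sample.** Let $E$ be the event that $|X|\le10k\mu$ and some light $A$ has $|A\cap X|\ge(1-\eta)\mu$. Let $X'$ be an independent copy of $X$. Let $E'$ be the event that $|X\cup X'|\le20k\mu$ and some support $A$ satisfies
$$a:=|A\cap X|\ge(1-\eta)\mu,\qquad a':=|A\cap X'|\le(1-2\eta)\mu.\tag{1}$$

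For a fixed light $A$, the variable $a'$ has mean at most $(1-3\eta)\mu$ and variance at most $\mu$. By Chebyshev's inequality, it exceeds $(1-2\eta)\mu$ with probability at most $1/100$. Since $|S|\le kR$, Markov's inequality gives $\Pr[|X'|>10k\mu]\le1/10$. Conditioning on $X$ and fixing a witness of $E$, we obtain $\Pr[E]\le2\Pr[E']$.

If (1) holds, then $g=a-a'\ge\eta\mu$ and
$$a+a'\le g+2(1-2\eta)\mu\le 2g/\eta.$$
Consequently,
$$g>0\quad\text{and}\quad g^2\ge(a+a')\,\eta^2\mu/2.\tag{2}$$

Now condition on $X\cup X'$ and $X\cap X'$, with $|X\cup X'|\le20k\mu$. Each agent of $X\triangle X'$ belongs to $X$ with probability $1/2$, independently of the others. For a fixed trace on $X\cup X'$, the sum $a+a'$ is fixed, and $g$ is a sum of at most $a+a'$ independent uniform signs. By Hoeffding's inequality, (2) has probability at most $e^{-\eta^2\mu/4}=k^{-50d}$.

By (F1) and $\varepsilon\ge1/(2k)$, the number of traces is at most
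$$(20ek\mu/d)^d\le(2^{19}k^4)^d\le k^{23d}.$$
Thus $\Pr[E]\le2k^{-27d}<1/100$.

**Step 2: The returned statement is not light.** Fix $R$ agents $C\subseteq S$ to whom some statement gives utility at least $\vartheta^*=\vartheta^*(S)$. By Chebyshev's inequality, $|X\cap C|\ge(1-\eta)\mu$ except with probability $1/100$. By Markov's inequality, $|X|\le10\mu|S|/R$ except with probability $1/10$.

With probability more than $1/2$, both bounds hold and $E$ does not. In that case the query is made, and its optimal value is at least $\vartheta^*$. Its answer $\alpha$ therefore has $|\mathrm{supp}(\alpha,\vartheta^*)\cap X|\ge(1-\eta)\mu$. Since $E$ fails, this support is not light. ∎

*Proof of Theorem 3.* In each round of Process 1, take as candidates the outputs of $\lceil\log_2(k/\delta)\rceil$ independent calls to $\mathrm{Sample}(S,1/(k+1))$. By Lemma 2, a round lacks an adequate candidate with probability at most $\delta/k$, conditionally on the earlier rounds. Lemma 1 and a union bound give the guarantee.

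Every query has size at most $10k\mu=18000\,dk(k+1)^2\ln k$, and each candidate is evaluated with at most $n$ discriminative queries. ∎

### A.3 Proof of Theorem 4

In this proof and that of Theorem 6, we take $k\ge16$, $n=dk^6$ and $M=\lceil k^{d/4}\rceil$. For any constants $a,b>0$, the inequality $(dk)^a\le k^{bd}$ holds for all $k\ge16$ once $d$ is large enough. We choose $d_0$ large enough for the finitely many estimates of this kind below.

**Lemma 8.** *Draw at most $kM$ subsets of a set of at most $n$ points, where all memberships are independent and have probability at most $3/k$. For $d\ge d_0$, with probability at least $99/100$, there is no set $Y$ of $d+1$ points such that every $Y\setminus\{y\}$, $y\in Y$, is the trace on $Y$ of a drawn set.*

*Proof.* Such a $Y$ requires $d+1$ distinct drawn sets, each containing $d$ prescribed points. A union bound over the points and the sets bounds the probability by $\big(n\cdot kM\cdot(3/k)^d\big)^{d+1}$. Since $3/k\le k^{-1/2}$, the base is at most $2dk^{7-d/4}\le1/100$. ∎

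**Lemma 9.** *For $p,q\in(0,1)$ and integers $s\ge0$ and $a$,*
$$\Pr[\mathrm{Bin}(s,q)\ge a]\ \ge\ \Pr[\mathrm{Bin}(s,p)\ge a]^2\,\exp\Big(-\frac{s(p-q)^2}{q(1-q)}\Big).$$

*Proof.* Let $\Lambda$ be the likelihood ratio of $s$ independent $\mathrm{Bernoulli}(p)$ variables with respect to $s$ independent $\mathrm{Bernoulli}(q)$ variables. Then $\mathbb E_q[\Lambda^2]=\big(1+\frac{(p-q)^2}{q(1-q)}\big)^s$. For every event $F$, Cauchy–Schwarz gives $\Pr_p[F]^2\le\Pr_q[F]\,\mathbb E_q[\Lambda^2]$. ∎

*Proof of Theorem 4.* Let $t=\lfloor10^{-4}dk^3\ln k\rfloor$, $h=\lfloor k/2\rfloor$ and $\varepsilon=4/k$. Define
$$v_j=1-\frac{(j-1)(1-\varepsilon)}{k}\quad(1\le j\le h+1),$$
$$q_j=\frac{1-\varepsilon}{kv_j},\qquad p_j=\frac{1+\varepsilon}{kv_j},\qquad\vartheta_j=2(h-j+1)\quad(1\le j\le h).$$
The $q_j$ are increasing, and $v_{j+1}=v_j(1-q_j)$, so $v_j=\prod_{i<j}(1-q_i)$. For $j\le h$ we have $v_j\ge1/2$, $q_j\le1/8$ and $q_j\le p_j\le3/k$. Moreover,
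$$\frac{(p_j-q_j)^2}{q_j(1-q_j)}=\frac{4\varepsilon^2}{kv_j(1-\varepsilon)(1-q_j)}\le\frac{200}{k^3}.\tag{3}$$

We draw a random instance $I$ with the following statements.

- A *universal* statement gives utility 1 to every agent.
- For each level $j\le h$, a *hidden* statement gives utility $\vartheta_j$ to a set $H_j$, which contains each agent with probability $p_j$.
- For each level $j\le h$ and each $m\le M$, a *decoy* gives utility $\vartheta_j+1$ to a set $D_{j,m}$, which contains each agent with probability $q_j$. We say that the decoy *covers* these agents.

All other utilities are 0, and all memberships are independent. Generative queries break ties by an arbitrary fixed order of the statements.

**Step 1: Typical properties of the instance.** Each of the following three properties holds with probability at least $99/100$.

*(P1) The VC dimension is at most $d$.* The only supports are $\emptyset$, $N$ and the $h(M+1)\le kM$ random sets, so Lemma 8 applies.

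For a set $\mathcal D$ of decoys, let $w(\mathcal D)$ be the product of the numbers $1-q_j$ over its members, where $j$ is the member's level.

*(P2) Every set $\mathcal D$ of at most $h$ decoys leaves uncovered at least $(w(\mathcal D)-\varepsilon/k)n$ agents of $N$ and, for each $j$, at least $(p_jw(\mathcal D)-\varepsilon/k)n$ agents of $H_j$.* By Hoeffding's inequality, each of these conditions fails with probability at most $e^{-2n\varepsilon^2/k^2}=e^{-32dk^2}$. There are at most $(h+1)(hM+1)^h\le(kM)^k\le e^{dk\ln k}$ conditions.

Let $\tau=k^{-d/20}$, and let $a_j(s)$ be the largest integer $a$ with $\Pr[\mathrm{Bin}(s,p_j)\ge a]\ge\tau$.

*(P3) For every level $j$ and every $S\subseteq N$ with $|S|\le t$, some $m$ satisfies $|D_{j,m}\cap S|\ge a_j(|S|)$.* By Lemma 9 and (3), a given $m$ works with probability at least $\tau^2e^{-200t/k^3}\ge k^{-0.12d}$. All $M$ choices therefore fail with probability at most $\exp(-k^{0.13d})$. There are at most $k(n+1)^t$ pairs $(j,S)$, and the logarithm of this number is bounded by a fixed polynomial in $d$ and $k$.

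**Step 2: The hidden statements are never generated.** Let $I_0$ be $I$ with its hidden statements deleted. Run the process on $I_0$, stopping it if it is about to exceed its limits on the number or size of queries. Under (P1), this stop never occurs.

The queried sets depend only on the decoys and on the coins of the process, so they are independent of the sets $H_j$. By the definition of $a_j$ and a union bound, except with probability $k^{d/50}h\tau\le k^{1-0.03d}\le1/100$, we have
$$|H_j\cap S|\le a_j(|S|)\quad\text{for every level $j$ and every queried set $S$.}\tag{4}$$

Assume (P1), (P3) and (4), and consider a query $\mathrm{Gen}(S,r)$ of this run, now posed on $I$. If $r\le|H_j\cap S|$, the hidden statement of level $j$ has value $\vartheta_j$, while some decoy of that level has value $\vartheta_j+1$. If $r>|H_j\cap S|$, the hidden statement has value 0, while the universal statement has value 1.

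No hidden statement is optimal, so the query has the same answer on $I$ and $I_0$. By induction, the runs on $I$ and $I_0$ with the same coins coincide. The output thus contains no hidden statement.

**Step 3: BJR forces a decoy for every level.** Assume (P2), and suppose that a slate without hidden statements satisfies BJR. We claim that, for every $j\le h$, it has at least $j$ decoys of level at most $j$, counted with multiplicity.

Otherwise, take the least $j$ for which this fails. The slate then has exactly $j-1$ decoys of level at most $j$, and their levels $\ell_1\le\dots\le\ell_{j-1}$ satisfy $\ell_i\le i$. Let $\mathcal D$ be the set of these decoys. Since the $q_i$ increase, and since discarding repeated factors only increases the product,
$$w(\mathcal D)\ge\prod_{i<j}(1-q_i)=v_j.$$
By (P2), at least $(p_jv_j-\varepsilon/k)n=n/k$ agents of $H_j$ are not covered by $\mathcal D$. All other statements on the slate give them utility at most $\vartheta_j-1$. These agents and the hidden statement of level $j$ witness a violation at threshold $\vartheta_j$, which proves the claim.

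**Step 4: These decoys leave too many agents unrepresented.** By the claim, there are $h$ positions of the slate that hold decoys with levels $\ell_i\le i$ for $i=1,\dots,h$. As in Step 3, (P2) shows that these decoys leave at least $(v_{h+1}-\varepsilon/k)n$ agents uncovered.

A balanced matching sends exactly $(k-h)n/k$ agents to the other positions. Hence the number of agents with utility 0 for their matched statement is at least
$$\Big(v_{h+1}-\frac\varepsilon k-\frac{k-h}k\Big)n=(h-1)\,\varepsilon\,\frac nk\ge\frac nk.$$
These agents and the universal statement witness a violation at threshold 1. So, under (P2), every slate without hidden statements violates BJR.

Altogether, with probability at least $96/100$ over the instance and the coins, $I$ has VC dimension at most $d$ and the process violates BJR on it. Averaging over $I$ yields the required instance. ∎

### A.4 Proof of Theorem 5

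Fix a round of Process 1 with $|S|\ge R$. Write $\vartheta^*=\vartheta^*(S)$, and fix $R$ agents $C\subseteq S$ to whom some statement gives utility at least $\vartheta^*$.

**Step 1: The cost of exploring.** Every member of $\mathcal L$, including $\emptyset$, is the trace of a support on $S$. Any two members differ in more than $R/(8k)\ge n/(8k^2)$ agents. By (F3), at all times,
$$|\mathcal L|\le e(d+1)(16ek^2)^d=k^{O(d)}.$$
The subroutine thus ends after $k^{O(d)}K$ probes. Each probe uses at most one generative query, of size at most $2t_0=O(dk\log k)$, and at most $n$ discriminative queries. It takes $\mathrm{poly}(n)\,k^{O(d)}$ time.

**Step 2: A single probe makes progress.** A *scale* is a number $\lambda\in\{1,\frac14,\frac1{16},\dots\}$ with $\lambda>1/(4k)$. There are at most $k$ scales, and only the smallest satisfies $\lambda\le1/k$. Call $A\subseteq S$ *$\lambda$-close* if either $\lambda=1$ and $A=\emptyset$, or $\lambda\le1/4$ and $|A\triangle C|\le\lambda R$.

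We claim that, for an absolute constant $C_1$, a probe from a $\lambda$-close set $A$ produces with probability at least $k^{-C_1d}$ a statement $\alpha$ with
$$|C\setminus\mathrm{supp}(\alpha,\vartheta^*)|\le\lambda R/16.\tag{5}$$

Consider the values
$$s=\begin{cases}0&\text{if }\lambda=1,\\ \sigma(\lambda/32)&\text{otherwise,}\end{cases}\qquad s'=\begin{cases}0&\text{if }|C\setminus A|\le\lambda R/32,\\ \sigma(1/32)&\text{otherwise.}\end{cases}$$
Both are at most $t_0$, and at least one is positive. The probe chooses them with probability $(t_0+1)^{-2}$. We next bound the probability that all draws lie in $C$.

- If $s>0$, then $|A|\ge R/2$ and $|A\setminus C|\le\lambda R$. All draws from $A$ lie in $C$ with probability at least $(1-2\lambda)^s\ge e^{-4\lambda s}$, where we used $\lambda\le1/4$.
- If $s'>0$, each draw from $S\setminus A$ lies in $C$ with probability at least $\lambda R/(32n)\ge1/(128k^2)$.

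Condition on all draws lying in $C$. The two samples are then independent and uniform on $A\cap C$ and on $C\setminus A$, respectively. Apply (F2) to the complements of the supports, once for each nonempty sample. With probability at least $1/4$, every support containing $T$ omits at most a $\lambda/32$ fraction of $A\cap C$ and, if $s'>0$, at most a $1/32$ fraction of $C\setminus A$.

We have $|A\cap C|\le R$ and $|C\setminus A|\le\lambda R$, and $|C\setminus A|\le\lambda R/32$ if $s'=0$. In every case, such a support omits at most $\lambda R/32$ agents from each of the two parts of $C$.

Since $\emptyset\ne T\subseteq C$, the answer $\alpha$ to $\mathrm{Gen}(T,|T|)$ gives utility at least $\vartheta^*$ to all of $T$. So $\mathrm{supp}(\alpha,\vartheta^*)$ contains $T$, and (5) holds however ties are broken. The overall probability is at least
$$\tfrac14\,(t_0+1)^{-2}\,e^{-4\lambda s}\,(128k^2)^{-s'}.$$
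Here $t_0=O(dk\log k)$, $\lambda s\le32C_0d\ln(128k)+1$ and $s'=O(d)$. The product is therefore at least $k^{-C_1d}$ for a suitable absolute constant $C_1$.

**Step 3: Progress leads to an adequate statement.** For each scale $\lambda$, consider the first $\lambda$-close set that is processed, if there is one. Its probes use fresh randomness, so the probability that none of them achieves (5) is at most $(1-k^{-C_1d})^K\le\delta/k^2$. With probability at least $1-\delta/k$, no such failure occurs at any scale. Assume this, and suppose for contradiction that no candidate is adequate.

We show by induction that $\mathcal L$ eventually contains a $\lambda$-close set for every scale. For $\lambda=1$, this set is $\emptyset$. Suppose the statement holds for a scale $\lambda>1/k$, and let $\alpha$ be a candidate satisfying (5).

Put $B=\mathrm{supp}(\alpha,\vartheta^*)\cap S$. Since $\alpha$ is not adequate, $|B|<\bar r\le|C|$. Hence $|B\setminus C|\le|C\setminus B|$, and $|B\triangle C|\le\lambda R/8$. The set $B$ is nonempty, so the probe examines it in its fourth line, with $i$ a member of $B$ of lowest utility for $\alpha$. Afterwards, $\mathcal L$ contains a set that differs from $B$ in at most $R/(8k)\le\lambda R/8$ agents. That set is $(\lambda/4)$-close, which completes the induction.

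At the smallest scale, (5) yields a candidate that gives utility at least $\vartheta^*$ to at least $R-R/(16k)>kR/(k+1)$ agents of $S$. This candidate is adequate, a contradiction.

A union bound over the $k$ rounds and Lemma 1 complete the proof. ∎

### A.5 Proof of Theorem 6

Let $b=n/k=dk^5$ and $t=\lfloor(dk\ln k)/50\rfloor$. Draw $Z_1,\dots,Z_M\subseteq\{1,\dots,b\}$, including each point in each set independently with probability $2/k$. With positive probability, all of the following hold.

1. Every $Z_m$ has at least $b/k$ points. By Hoeffding's inequality, this fails with probability at most $Me^{-2dk^3}\le1/100$.
2. Every set of at most $t$ points is disjoint from some $Z_m$. A given $Z_m$ avoids a given such set with probability at least $(1-2/k)^t\ge e^{-4t/k}\ge k^{-0.08d}$. The property therefore fails with probability at most $(b+1)^t\exp(-k^{0.17d})\le1/100$.
3. The conclusion of Lemma 8 holds.

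Fix such sets. Split $N$ into blocks $B_1,\dots,B_k$ of size $b$, and let $Z_{j,m}$ be the copy of $Z_m$ in $B_j$. A universal statement gives utility 1 to everyone. For each $j$, a hidden statement gives utility 2 to $B_j$. For each $j$ and $m$, a decoy gives utility 3 to $B_j\setminus Z_{j,m}$. All other utilities are 0.

**The VC dimension is at most $d$.** Suppose that a set $Y$ of $d+1\ge3$ agents is shattered. Each pair in $Y$ is then the trace of a support other than $N$, and every such support lies within a block. So $Y\subseteq B_j$ for some $j$. Each singleton $\{y\}\subseteq Y$ must be the trace of some $B_j\setminus Z_{j,m}$, which means that $Z_{j,m}\cap Y=Y\setminus\{y\}$. This contradicts property 3.

**No hidden statement is generated.** Consider $\mathrm{Gen}(S,r)$ with $|S|\le t$. If $r\le|S\cap B_j|$, property 2 provides a decoy of value 3, which beats the hidden statement of block $j$. Otherwise, that hidden statement has value 0, and the universal statement beats it.

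**No slate without hidden statements satisfies BJR.** If the slate has no decoy of block $j$, then $B_j$ witnesses a violation at threshold 2. Otherwise, the slate consists of exactly one decoy per block. By property 1, at least $k\cdot b/k=n/k$ agents then have utility 0 for the entire slate. They and the universal statement witness a violation at threshold 1. ∎

### A.6 Proof of Theorem 7

The process maintains a slate and disjoint sets $T_1,\dots,T_k$ such that $|T_j|\le c_j$ and every member of $T_j$ approves $\alpha_j$. Initially, $\alpha_j=\alpha_0$ and $T_j=\emptyset$ for all $j$. Write $S=N\setminus\bigcup_jT_j$ and $J=\lfloor2k\ln k\rfloor+1$. While $|S|\ge R$, the process performs the following iteration.

1. Set $\varepsilon=|S|/(2kR)$, which lies in $[\frac1{2k},\frac12]$. Call $\mathrm{Sample}(S,\varepsilon)$ independently $\lceil\log_2(J/\delta)\rceil$ times.
2. If no output is approved by more than $(1-\varepsilon)R=R-|S|/(2k)$ agents of $S$, stop. Otherwise, let $\alpha$ be such an output.
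3. Choose $j$ to maximize $c_j-|T_j|$. Replace $\alpha_j$ by $\alpha$, and replace $T_j$ by as many approvers of $\alpha$ in $S$ as possible, up to $c_j$.

When the loop ends, the process returns its current slate.

**Number of iterations.** The deficits $c_j-|T_j|$ sum to $|S|$, so the chosen position has deficit at least $|S|/k$. Since $c_j\le R$, its deficit after the replacement is at most $|S|/(2k)$. Each replacement therefore multiplies $|S|$ by at most $1-1/(2k)$. After $J$ replacements we would have $|S|\le ne^{-J/(2k)}<n/k$, so there are at most $J$ iterations.

**Query size.** By Lemma 2, every query has size at most
$$10\cdot1800\,d\ln k\cdot\frac{4k^2R^2}{|S|^2}\cdot\frac{|S|}R\ \le\ 72000\,dk^2\ln k.$$

**Representation.** If some statement has $R$ approvers in $S$, then $\vartheta^*(S)=1$. By Lemma 2, the iteration then stops in its second line with probability at most $\delta/J$. So, with probability at least $1-\delta$, no statement has $R$ approvers in the final set $S$.

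Extend the sets $T_j$ to a balanced matching. Every member of a violating coalition would have utility 0 for their matched statement, and hence lie in $S$, and would approve the witnessing statement. Such a coalition has at least $R$ members, so none exists. ∎
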